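\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\osc}{osc}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the Monte Carlo rate for post-sampling reweighting of multimodal measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of the modes of a probability distribution can be estimated from local samples by a gradient descent on the Kullback--Leibler divergence. Monmarch\'e proved that, with $N$ samples per mode and step-size $\delta$, the mean square error caused by the sampling after $m$ iterations is at most $Le^{L\delta m}(N^{-1}+\delta^2)$. We give a short elementary proof, which measures the error by the oscillation of the log-ratios of the weights. It uses no concentration inequality, truncation or Taylor expansion. It also removes the term $\delta^2$, replaces $e^{L\delta m}$ by $e^{2\delta m}$, and weakens the assumption on the tails.
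\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Reweighting multimodal samples.}
Suppose that each mode of a probability measure $\mu$ on $\R^d$ has been sampled separately, so that only the relative masses of the modes remain to be found. Monmarch\'e~\cite{M} proposes to compute them by minimizing a Kullback--Leibler (KL) divergence over the weights of a mixture, using an exponentiated gradient descent whose gradient is estimated from the available samples. Since these samples are reused at every iteration, the errors made at successive steps are dependent. The main theoretical result of that paper, \cite[Proposition~1]{M}, states that the Monte Carlo rate holds nonetheless, in a model where $\mu$ is a mixture of known densities with Gaussian or stretched exponential tails.

The proof in~\cite{M}, which is the only one we know of, bounds the estimated gradient by the empirical second moments of the samples. It controls these moments on a good event, through a concentration inequality for $\alpha$-sub-exponential variables~\cite{GSS}. On this event the exact and the approximate updates are expanded in the step-size, and the two expansions are compared by means of uniform and Lipschitz bounds on the gradients.

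\paragraph{Our approach.}
We compare the weights of the two descents through their ratios. In logarithmic coordinates the update is exactly additive, apart from a normalizing constant which the oscillation (maximum minus minimum) does not see. Moreover, if the ratios of two weight vectors lie in an interval, then the ratio of the two mixture densities lies in the same interval at every point. In these coordinates the estimated gradient is therefore $1$-Lipschitz, wherever the samples fall. This gives a linear recursion for the error, valid for every realization, and the only probabilistic estimate left is the variance of an empirical mean.

\paragraph{Organization of the work.}
After a review of earlier work, Section~\ref{sec:method} recalls the model and the algorithm. The result and its entire proof are in Section~\ref{subsec:main}. Section~\ref{subsec:long} is an independent complement, which shows that the dependence on the number of iterations cannot simply be dropped.

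\paragraph{Relation with other works.}
The model and the statement come from~\cite{M}. We also keep one idea of the original proof, which is to evaluate the sampling error along the deterministic trajectory. The update is the exponentiated gradient of~\cite{KW}, or entropic mirror descent~\cite{BT}, whose additive form in logarithmic coordinates is standard.

The oscillation of the log-ratios is Hilbert's projective metric. The Lipschitz property mentioned above is an instance of the classical fact that positive linear maps do not expand this metric~\cite{Birkhoff}; see also~\cite{CT} for order-preserving maps that commute with the addition of constants. The metric has been used to propagate errors in nonlinear filtering~\cite{AZ,LGO}. That it controls the total variation distance is shown in \cite[Lemma~1]{AZ}, and in sharp form in~\cite{CF}. We prove the two elementary facts about it that we need. Our contribution is to observe that they settle the present problem.

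For the optimization of mixture weights, \cite{DDP} bounds the objective function along the exact descent, and along a stochastic descent that draws new samples at each step. The sensitivity of entropic mirror descent to its initial condition is studied in~\cite{VSSK}, where exponential upper and lower bounds in $\ell^1$ are obtained for Lipschitz and smooth objectives.

\section{The method}\label{sec:method}

\paragraph{Model.}
The setting is that of \cite[Section~3.1]{M}. Let $\nu_1,\dots,\nu_K$ be positive probability densities on $\R^d$. For $p$ in $\Delta_K=\{p\in[0,1]^K:\sum_k p_k=1\}$, set $\pi(p)=\sum_k p_k\nu_k$. The target is $\mu=\pi(p^*)$ for some $p^*\in\Delta_K$. For each $k$, the samples $X_{1,k},\dots,X_{N,k}$ are i.i.d.\ with density $\nu_k$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm.

\paragraph{Objective function.}
The function to be minimized is $J(p)=\mathrm{KL}(\pi(p)|\mu)$. With $U=-\ln\mu$, define
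\[
h_p=U+\ln\pi(p)=\ln\frac{\pi(p)}{\mu}\,,\qquad
F_k(p)=\int_{\R^d}h_p\,\nu_k\,,\qquad
G_k(p)=\frac1N\sum_{i=1}^N h_p(X_{i,k})\,.
\]
The integrals are finite under the assumptions below. The gradient of $J$ is $\partial_{p_k}J=1+F_k$, and $G_k$ is the Monte Carlo estimate of $F_k$.

\paragraph{Optimization.}
Given $\delta>0$ and $p^0=q^0=r^0\in\Delta_K$, the exact and the approximate descents are
\begin{equation}\label{eq:descents}
p_k^{m+1}=\frac{p_k^m\,e^{-\delta F_k(p^m)}}{\sum_{\ell}p_\ell^m\,e^{-\delta F_\ell(p^m)}}\,,\qquad
q_k^{m+1}=\frac{q_k^m\,e^{-\delta G_k(q^m)}}{\sum_{\ell}q_\ell^m\,e^{-\delta G_\ell(q^m)}}\,.
\end{equation}
Writing $\partial_{p_k}J$ in place of $F_k$ gives the same sequence $(p^m)$, since the factor $e^{-\delta}$ cancels.

\section{Analysis of the sampling error}\label{sec:analysis}

\subsection{Case with a finite time horizon}\label{subsec:main}

The assumption of \cite[Proposition~1]{M} is that, for some $C,a>0$ and $\alpha\in(0,2]$,
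\begin{equation}\label{eq:tails}
C^{-1}e^{-a|x|^\alpha}\leqslant\nu_k(x)\leqslant Ce^{-a|x|^\alpha}
\qquad\text{for all } x\in\R^d,\ 1\leqslant k\leqslant K\,.
\end{equation}
Its conclusion is that, for some constant $L$ independent of $r^0$, $m$, $N$ and $\delta$,
\begin{equation}\label{eq:original}
\E\left(|p^m-q^m|^2\right)\leqslant Le^{L\delta m}\left(N^{-1}+\delta^2\right).
\end{equation}
We prove the following stronger statement.

\begin{proposition}\label{prop:main}
Suppose that
\[
\sigma^2:=\sup_{p\in\Delta_K}\sum_{k=1}^K\int_{\R^d}h_p^2\,\nu_k<\infty\,.
\]
Then, for all $r^0\in\Delta_K$, $\delta>0$, $N\geqslant1$ and $m\in\N$,
\begin{equation}\label{eq:main}
\E\left(\|p^m-q^m\|_1^2\right)\leqslant\frac{2\sigma^2}{N}\big((1+\delta)^m-1\big)^2\,.
\end{equation}
In particular, \eqref{eq:tails} implies \eqref{eq:original} with $L=\max\{2,\,8K(\ln C)^2\}$, even without the term $\delta^2$.
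\end{proposition}

Both $r^0$ and $p^*$ may lie on the boundary of the simplex, and the $\nu_k$ need not be linearly independent.

\begin{proof}
By~\eqref{eq:descents}, all the vectors $p^m$ and $q^m$ have the same support $S=\{k:r^0_k>0\}$. For a vector $u$ whose indices include $S$, let $\osc(u)=\max_{k\in S}u_k-\min_{k\in S}u_k$. This is a seminorm which vanishes on constant vectors, and $\osc(u)\leqslant\sqrt2\,|u|$. Set $u_k^m=\ln(q_k^m/p_k^m)$ for $k\in S$. Let $A_m$ and $B_m$ be the smallest and the largest of these numbers, and let $D_m=\osc(u^m)=B_m-A_m$. Then
\begin{equation}\label{eq:sandwich}
e^{A_m}p_k^m\leqslant q_k^m\leqslant e^{B_m}p_k^m\,,\qquad 1\leqslant k\leqslant K\,.
\end{equation}

We use~\eqref{eq:sandwich} twice. First, summing it over $k$ shows that $A_m\leqslant0\leqslant B_m$. Since $1-e^{-t}\leqslant t$, it also gives $p_k^m-q_k^m\leqslant-A_mp_k^m$ and $q_k^m-p_k^m\leqslant B_mq_k^m$. Hence
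\begin{equation}\label{eq:l1}
\|p^m-q^m\|_1\leqslant\sum_{k=1}^K\left(B_mq_k^m-A_mp_k^m\right)=D_m\,.
\end{equation}
Second, multiplying it by $\nu_k(x)$, summing over $k$ and taking logarithms, we get $A_m\leqslant h_{q^m}(x)-h_{p^m}(x)\leqslant B_m$ for every $x$. Each coordinate of $G(q^m)-G(p^m)$ is an average of such differences, so that
\begin{equation}\label{eq:lip}
\osc\big(G(q^m)-G(p^m)\big)\leqslant D_m\,.
\end{equation}

Now let $\xi^m=G(p^m)-F(p^m)$. Taking logarithms in~\eqref{eq:descents} gives, for $k\in S$,
\[
u_k^{m+1}=u_k^m-\delta\big(G_k(q^m)-G_k(p^m)\big)-\delta\xi_k^m+c_m\,,
\]
where $c_m$ comes from the denominators and does not depend on $k$. By~\eqref{eq:lip},
\begin{equation}\label{eq:recursion}
D_{m+1}\leqslant(1+\delta)D_m+\sqrt2\,\delta\,|\xi^m|\,.
\end{equation}
Since $p^m$ is deterministic, $\xi_k^m$ is the mean of $N$ i.i.d.\ centered variables of variance at most $\int h_{p^m}^2\nu_k$. Thus $\E(|\xi^m|^2)\leqslant\sigma^2/N$. Iterating~\eqref{eq:recursion} from $D_0=0$ and using the triangle inequality in $L^2$, we obtain
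\[
\sqrt{\E(D_m^2)}\leqslant\sqrt{\frac{2\sigma^2}{N}}\ \sum_{j=0}^{m-1}\delta(1+\delta)^j=\sqrt{\frac{2\sigma^2}{N}}\,\big((1+\delta)^m-1\big)\,.
\]
Together with~\eqref{eq:l1}, this proves~\eqref{eq:main}.

Finally, the bounds~\eqref{eq:tails} pass to every mixture $\pi(p)$, including $\mu$. They imply $|h_p|\leqslant2\ln C$, and so $\sigma^2\leqslant4K(\ln C)^2$. Since $|\cdot|\leqslant\|\cdot\|_1$ and $(1+\delta)^m\leqslant e^{\delta m}$, the last assertion follows.
\end{proof}

\begin{remark}[Gaussian mixtures]
Both $\pi(p)$ and $\mu$ lie between $\min_j\nu_j$ and $\max_j\nu_j$, so $|h_p|\leqslant\max_{j,\ell}|\ln(\nu_j/\nu_\ell)|$. For non-degenerate Gaussian densities with arbitrary means and covariances, the right-hand side grows at most quadratically. Then $\sigma<\infty$ and Proposition~\ref{prop:main} applies. Condition~\eqref{eq:tails} forces the ratios $\nu_j/\nu_\ell$ to be bounded, and so it fails as soon as two of these Gaussian densities differ.
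\end{remark}

\subsection{Case with an infinite time horizon}\label{subsec:long}

It is suggested in~\cite{M} that a version of~\eqref{eq:original} may hold uniformly in $m$. This cannot be true with a constant that is also uniform in $r^0$. The two descents leave a corner of the simplex at slightly different speeds, and the resulting delay is large when they start very close to it. A related instability near the boundary, for perturbations of the initial condition, appears in~\cite{VSSK}.

\begin{proposition}\label{prop:long}
Let $K=2$ and $\mu=\nu_1$, where $\nu_1$ and $\nu_2$ satisfy~\eqref{eq:tails} and are not equal almost everywhere. Suppose that the samples of the two modes are independent. Then, for every $\delta>0$,
\[
\liminf_{N\to\infty}\ \sup_{r^0\in\Delta_2,\ m\in\N}\E\left(|p^m-q^m|^2\right)\geqslant\frac14\,.
\]
\end{proposition}

Choosing $\delta$ small and then $N$ large rules out a bound of the form $L(N^{-1}+\delta^2)$.

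\begin{proof}
Parametrize the interior of $\Delta_2$ by $y=\ln(p_1/p_2)$, and view $f=F_2-F_1$ and $g=G_2-G_1$ as functions of $y$. The two descents become
\[
y_{m+1}=y_m+\delta f(y_m)\,,\qquad z_{m+1}=z_m+\delta g(z_m)\,.
\]
Since $h_p$ is continuous in $p$ and uniformly bounded, $f$ and $g$ extend continuously to $[-\infty,0]$. In
\[
f(y)=\int_{\R^d}(\nu_2-\nu_1)\ln\left(p_1+p_2\frac{\nu_2}{\nu_1}\right)
\]
the two factors have the same sign whenever $p_2>0$. Hence $f$ is positive on $[-\infty,0]$, and its minimum $c$ there is positive. Set $\lambda=f(-\infty)$ and
\[
\lambda_N=g(-\infty)=\frac1N\sum_{i=1}^N\left[\ln\frac{\nu_2}{\nu_1}(X_{i,2})-\ln\frac{\nu_2}{\nu_1}(X_{i,1})\right].
\]
The summands are i.i.d., bounded, and have mean $\lambda$ and positive variance. By the central limit theorem, $\mathbb P(\lambda_N<\lambda)\to1/2$.

Fix $N$, start from $y_0=z_0=-n$ with $n\in\N$, and let $m_n$ be the first index at which $y_m\geqslant0$. This index is finite and deterministic. Consider a realization with $\lambda_N<\lambda$. Choose $v,w$ with $\max(0,\lambda_N)<v<w<\lambda$, and then $R>0$ such that $g\leqslant v$ and $f\geqslant w$ on $(-\infty,-R]$. Counting the steps of $(y_m)$ in $(-\infty,-R]$ and in $(-R,0)$ gives
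\[
\delta m_n\leqslant\frac nw+\frac Rc+2\delta\,.
\]
As $v<w$, it follows that $-n+\delta vm_n\to-\infty$. Once this quantity is below $-R$, an induction gives $z_m\leqslant-n+\delta vm$ for all $m\leqslant m_n$. Therefore $q_1^{m_n}\to0$ as $n\to\infty$, whereas $p_1^{m_n}\geqslant1/2$. Since $|p-q|^2=2(p_1-q_1)^2$ on $\Delta_2$, Fatou's lemma yields
\[
\liminf_{n\to\infty}\E\left(|p^{m_n}-q^{m_n}|^2\right)\geqslant\frac12\,\mathbb P(\lambda_N<\lambda)\,.
\]
It remains to let $N\to\infty$.
\end{proof}

\section{Conclusion}

The Monte Carlo rate of~\cite{M} follows from the pathwise recursion~\eqref{eq:recursion} and one variance computation. The densities enter the bound only through $\sigma$, and the growth rate in time does not depend on them. As in \cite[Proposition~1]{M}, we have taken the densities and the clusters as given, so the errors due to density estimation and clustering are not covered. Proposition~\ref{prop:long} leaves room for time-uniform bounds whose constant depends on the initial weights, which we have not studied.

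\end{document}
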